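# EXACT WORST-CASE NDCG UNDER SCORE INTERVALS: POLYNOMIAL FOR THREE GRADES, QUASI-POLYNOMIAL FOR FOUR, NP-HARD FOR FIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Verifying a learned ranker typically produces an interval for each candidate's score, while the ranker is judged by a graded metric such as NDCG. We study the exact worst-case NDCG@k over all rankings compatible with given score intervals. Labels are known, gains are fixed, ties are adversarial, and the cutoff is part of the input. The complexity depends on the number of relevance grades. Three grades admit a polynomial-time algorithm. Four grades admit an algorithm with $m^{O(1)}k^{O(\log k)}$ operations for $m$ candidates. With five grades, approximating full-list NDCG within inverse-polynomial error is NP-hard. Hardness therefore begins at exactly five grades unless NP has quasi-polynomial algorithms. Our central observation is that two intermediate grades give every optimal ranking a planar structure of logarithmic radius, whereas three can encode a square grid. For a linear discount we obtain a polynomial/NP-hard dichotomy between four and five grades. These results extend to shared min–max normalization of raw intervals with continuous piecewise-linear scorers. For signed difference zones with piecewise-constant scorers, we compute worst-case reciprocal rank and NDCG@1 in polynomial time.

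## 1 INTRODUCTION

Rankers are commonly evaluated by normalized discounted cumulative gain (Järvelin & Kekäläinen, 2002). Standard collections use three relevance grades (Qin & Liu, 2013), four (Craswell et al., 2020) or five (Chapelle & Chang, 2011). When inputs are uncertain, the corresponding verification question is how far this metric can fall.

Existing certificates mostly concern the identity of the top results. Anonymous (2027) decides top-k identity exactly under shared min–max normalization, and notes that identity is often too strict, since exchanging equally relevant documents is harmless. That work certifies NDCG@1 by a search that can take exponential time, and does not treat deeper cutoffs.

We begin with the information that a marginal verifier supplies: a score interval $[\alpha_i,\beta_i]$ for each candidate. A ranking is *admissible* if it sorts some choice of scores from these intervals, with ties in any order. Given gains $g_i$ and discounts $d_p$, the strongest certificate available from the intervals is

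$$Q_k=\min_{\pi\text{ admissible}}\ \sum_{p\le k} g_{\pi(p)}\,d_p. \tag{1}$$

NDCG divides this quantity by a constant that depends only on the labels.

With two grades, the adversary raises irrelevant candidates and lowers relevant ones. An intermediate candidate has no preferred direction. Its worst position depends on the gains it would pass and on where the other intermediate candidates have gone. We describe this interaction by one potential function per intermediate grade.

We make three contributions. First, we compute (1) in polynomial time for three grades and in quasi-polynomial time for four. Second, we prove NP-hardness for every choice of five gains. The same reduction shows that unit-time scheduling under interval orders is strongly NP-hard. Third, we transfer the classification to shared normalization, and replace the exponential search for NDCG@1 by a polynomial algorithm.

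## 2 SCORE INTERVALS AND RANKING QUALITY

There are $m$ candidates with rational score intervals. Gains come from a fixed list of nonnegative integers $\gamma_0<\dots<\gamma_{G-1}$; the usual choice is $\gamma_y=2^y-1$. Put $\Gamma=\gamma_{G-1}-\gamma_0$ and call $\gamma_1,\dots,\gamma_{G-2}$ the *middle* gains.

**Discounts.** Discounts are nonincreasing. Write $\Delta_p=d_p-d_{p+1}$ and $\Delta_0=\Delta_1$. A fixed infinite discount sequence is *regular* if $\Delta_p$ is positive and nonincreasing, $\Delta_{p+1}/\Delta_p\to1$, and $1/\Delta_p$ is polynomially bounded in $p$. The NDCG discount $d_p=1/\log_2(1+p)$ is regular. The *linear* discount is $d_p=m+1-p$.

**Theorem 1** (Classification by number of grades). *Fix the gains.*

*(a) If $G\le3$, then $Q_k$ is computable in $m^{O(1)}$ operations for every nonincreasing discount.*

*(b) If $G=4$, then $Q_k$ is computable in $m^{O(1)}k^{O(\log k)}$ operations for every regular discount, and in $m^{O(1)}$ operations for the linear discount.*

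*(c) If $G\ge5$, computing $Q_m$ is NP-hard for the linear discount. For the NDCG discount, approximating worst-case NDCG@$m$ within additive error $m^{-4}$ is NP-hard.*

The algorithms also return a minimizing ranking. Operation counts treat addition and comparison of discount values as exact. Rounding the discounts to $b+O(\log m)$ bits gives ordinary algorithms with error at most $2^{-b}$.

Table 1: Complexity of (1) with fixed gains and the cutoff in the input.

| Discount | At most 3 grades | 4 grades | At least 5 grades |
|---|---|---|---|
| NDCG | polynomial | quasi-polynomial | NP-hard |
| Linear | polynomial | polynomial | NP-hard |

**From scores to schedules.** A ranking is admissible exactly when $i$ precedes $j$ whenever $\alpha_i>\beta_j$. Negate the scores and replace the endpoints by their ranks, placing interval starts first at ties. Candidate $i$ then has a *window* $[a_i,e_i]$, and all $2m$ endpoints are distinct.

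A *schedule* is a ranking with integer times $\tau_1\le\dots\le\tau_m$, each inside the window of the candidate at that position. Admissible rankings are precisely those that have a schedule. *Gap* $x\in\{0,\dots,m\}$ follows position $x$, and $(x,y]$ denotes positions $x+1,\dots,y$. We put $\tau_0=-\infty$ and $\tau_{m+1}=+\infty$, and write $g_p$ for the gain at position $p$.

**Proposition 2** (Normal form). *Computing $Q_k$ reduces to $m^{O(1)}$ full-list instances with $k$ candidates. Every full-list instance has an optimal schedule with two properties.*

*(i) Each lowest-gain candidate has time $a_i$, and each highest-gain candidate has time $e_i$.*

*(ii) If $i$ at position $p$ precedes $j$, both have the same middle gain, and $e_i>e_j$, then $a_j>\tau_p$.*

Both statements follow by exchanges (Appendix A.1). We henceforth take $k=m$ and fix such a schedule.

## 3 EXACT CERTIFICATION WITH AT MOST FOUR GRADES

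A *rectangle* is the set of all candidates of one gain whose pairs $(a_i,e_i)$ lie in an axis-parallel box. There are $O(m^4)$ rectangles. A *hierarchy* recursively splits a set in two until only singletons remain. We look for a hierarchy of positions in which the candidates occupying each member are described by few rectangles. Dynamic programming can then search all such descriptions.

**One middle grade at a time.** Call $(x,y]$ *sealed* for gain $\gamma$ if every candidate of that gain in it has its window inside $(\tau_x,\tau_{y+1})$. Conversely, every candidate with such a window lies in $(x,y]$. The gain-$\gamma$ candidates of a sealed interval therefore form a rectangle.

**Lemma 3** (Rectangle hierarchies). *Let $\gamma$ be a middle gain. Every laminar family of intervals sealed for $\gamma$ extends to a hierarchy of intervals in which the gain-$\gamma$ candidates of each member form a rectangle.*

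With one middle gain, this already yields Theorem 1(a). With two, the hierarchies can cross many times. We use optimality to select a compatible pair.

**Lemma 4** (Exact potentials). *For a regular discount and each middle gain $\gamma_j$, there are weights $\omega^j_p\in[\Delta_p,\Delta_{p-1}]$ such that*

$$\Phi_j(x)=\sum_{p\le x}(g_p-\gamma_j)\,\omega^j_p \tag{2}$$

*has the following property. If the candidate at position $p$ has gain $\gamma_j$ and its window meets $[\tau_x,\tau_{x+1}]$, then $\Phi_j(x)\ge\Phi_j(p)$.*

Moving a candidate upward incurs discount increments $\Delta_p$, while moving it downward incurs $\Delta_{p-1}$. Lemma 4 supplies one potential that accounts for both directions.

**Why two middle grades are manageable.** Let $\operatorname{next}(x)$ be the first gap $y>x$ with $\Phi_1(y)\le\Phi_1(x)$, or $m$ if there is none. Let $\operatorname{prev}(y)$ be the last gap $x<y$ with $\Phi_2(x)\le\Phi_2(y)$, or $0$ if there is none. These maps define two laminar families of sealed intervals.

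**Lemma 5** (Logarithmic spirals). *For four gains and a regular discount, there is a constant $p_0$ with the following property. Starting at any gap and applying* next *and* prev *alternately, one reaches gap $m$ or a gap at most $p_0$ within $O(\log m)$ steps.*

*Proof sketch.* The difference $\Phi_1-\Phi_2$ increases along the list. Returning to the same $\Phi_1$-level therefore loses $\Phi_2$ in proportion to the distance travelled. Recovering that loss requires going back past the starting point by a proportional amount. The intervals grow geometrically. □

Draw one hierarchy above the list and the other below it. The resulting planar graph has logarithmic radius, hence logarithmic treewidth. Its separators give a common hierarchy with $O(\log m)$ rectangles per member. Appendix A contains the complete proofs, including the minimum-cut algorithm for the linear discount.

## 4 HARDNESS WITH FIVE GRADES

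The lowest and highest gains let us prescribe the potentials of the three middle gains. A group of identical candidates can then have exactly two competitive positions, at the ends of its window. We call this window a *chord*. Crossing chords interact like Ising spins.

**Cancelling unwanted crossings.** Long chords cross many others. We lock them into constant-size units whose signed weights sum to zero. A chord that crosses a whole unit then feels no interaction. A chord that ends inside the unit reads its spin, with a sign of our choice.

**Closing the spiral.** A third middle gain permits a route along three sides of a triangle, one side per gain. The spacing of parallel routes can be reset at the apex. This removes the geometric growth in Lemma 5 and lets us draw a polynomial-size grid (Appendix B).

Minimizing linear DCG is equivalent to minimizing total weighted completion time with weights $\gamma_{G-1}-g_i$. Theorem 1 therefore has a scheduling consequence.

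**Corollary 6.** *On one machine, with unit processing times and interval-order precedence constraints, total weighted completion time can be minimized in polynomial time for any four fixed nonnegative integer weights. The problem is strongly NP-hard for any five.*

## 5 CERTIFICATION UNDER SHARED NORMALIZATION

Now suppose that candidate $i$ has score $F_i(z_i)$, where $z_i=(r_i-\min r)/(\max r-\min r)$, with $z=0$ for constant $r$. Changing one raw value can change every score.

**Proposition 7** (Raw intervals). *Let each $r_i$ range over a closed rational interval. Let each $F_i$ be an explicitly listed continuous piecewise-linear function with rational data. With adversarial ties, exact worst-case DCG reduces to polynomially many instances of (1) with the same gains. The algorithms of Theorem 1 thus apply with polynomial overhead. Its hardness statements hold with $F_i(z)=z$.*

The next result uses the correlated model of Anonymous (2027). Raw values satisfy $r_i-r_j\le B_{ij}$, where $B$ is finite, rational, consistent and closed. The zone is *signed* if $\min B<0$.

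**Theorem 8** (Top-result quality in a zone). *Given a signed zone, explicitly listed rational piecewise-constant profiles and a fixed tie priority, the worst rank of the first relevant candidate is computable in polynomial time. So are worst-case reciprocal rank and, for any number of grades, worst-case NDCG@1.*

This decides that paper's relevance-set property, its Eq. (31), without exponential branching. Appendix C proves both results.

## 6 RELATED WORK

**Certified ranking.** Smoothing gives guarantees for ranking and nearest-neighbor retrieval (Wu et al., 2022a;b). Anonymous (2027) gives the exact identity verifier and the quality question that motivate this work. Soliman & Ilyas (2009) represent interval-valued scores by partial orders. Wang et al. (2026) certify NDCG when rankings are fixed and relevance is uncertain, which reverses our roles for scores and labels. We know of no earlier classification of (1).

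**Scheduling under interval orders.** Ambühl et al. (2011) prove NP-hardness for weighted completion time under interval orders, using nonunit processing times and an unbounded range of weights. Sitters (2014) gives an approximation scheme. Corollary 6 needs only unit jobs and five weights. Our linear-discount algorithm relaxes pairwise order decisions in the spirit of Correa & Schulz (2005).

**Decomposition methods.** Splitting at the job with the latest deadline follows Baptiste (2006). Dynamic programming over separators of an unknown solution is familiar from geometric optimization (Adamaszek & Wiese, 2013). The new structural step is the logarithmic radius bound. Theorem 8 combines the box criterion of Anonymous (2027) with minimum closure (Picard, 1976); Kumar (2005) treats related feasibility problems without an unknown scale. The source of our reduction is the planar Ising model with fields (Barahona, 1982).

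## 7 CONCLUSION AND LIMITATIONS

Worst-case NDCG from score intervals is polynomial for three grades, quasi-polynomial for four, and NP-hard for five. We do not know whether four-grade NDCG is polynomial.

The hardness result needs an unbounded cutoff and does not exclude approximation within a fixed error. The exponents are unoptimized, and the four-grade exponent depends on the gains. Certificates use known labels and a fixed pool. If attainable scores have gaps, or are coupled beyond the setting of Proposition 7, then (1) is a sound lower bound that need not be attained.

## REFERENCES

A. Adamaszek and A. Wiese. Approximation schemes for maximum weight independent set of rectangles. *FOCS*, 2013.

C. Ambühl, M. Mastrolilli, N. Mutsanas, and O. Svensson. On the approximability of single-machine scheduling with precedence constraints. *Mathematics of Operations Research*, 36(4), 2011.

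Anonymous. Exact ranking verification under shared min–max normalization. Submitted to ICLR, 2027.

P. Baptiste. Scheduling unit tasks to minimize the number of idle periods. *SODA*, 2006.

F. Barahona. On the computational complexity of Ising spin glass models. *Journal of Physics A*, 15, 1982.

D. Bienstock. On embedding graphs in trees. *Journal of Combinatorial Theory B*, 49, 1990.

O. Chapelle and Y. Chang. Yahoo! learning to rank challenge overview. *PMLR*, 14, 2011.

J. Correa and A. Schulz. Single-machine scheduling with precedence constraints. *Mathematics of Operations Research*, 30(4), 2005.

N. Craswell, B. Mitra, E. Yilmaz, D. Campos, and E. Voorhees. Overview of the TREC 2019 deep learning track. arXiv:2003.07820, 2020.

M. Garey, D. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1, 1976.

K. Järvelin and J. Kekäläinen. Cumulated gain-based evaluation of IR techniques. *ACM TOIS*, 20(4), 2002.

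T. K. S. Kumar. On the tractability of restricted disjunctive temporal problems. *ICAPS*, 2005.

J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22(11), 1976.

T. Qin and T.-Y. Liu. Introducing LETOR 4.0 datasets. arXiv:1306.2597, 2013.

N. Robertson and P. Seymour. Graph minors III: Planar tree-width. *Journal of Combinatorial Theory B*, 36, 1984.

R. Sitters. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. *SODA*, 2014.

M. Soliman and I. Ilyas. Ranking with uncertain scores. *ICDE*, 2009.

R. Tamassia and I. Tollis. A unified approach to visibility representations of planar graphs. *Discrete & Computational Geometry*, 1, 1986.

X. Wang, J. Tian, S. Lyu, Y. Gu, Z. Song, X.-W. Chang, and L. Ding. Exact risk certificates for pairwise-judged reranking. arXiv:2610.24347, 2026.

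C. Wu, R. Zhang, J. Guo, W. Chen, Y. Fan, M. de Rijke, and X. Cheng. Certified robustness to word substitution ranking attack for neural ranking models. *CIKM*, 2022a.

Y. Wu, H. Zhang, and H. Huang. RetrievalGuard: Provably robust 1-nearest neighbor image retrieval. *ICML*, 2022b.

## A EXACT ALGORITHMS: COMPLETE PROOFS

### A.1 CUTOFFS AND NORMAL FORM

*Proof of Proposition 2.* Guess $\theta=\tau_k$. Candidates with $e_i<\theta$ lie in the first $k$ positions, and those with $a_i>\theta$ do not.

Consider two candidates of equal gain whose windows contain $\theta$. Suppose $i$ is selected, $j$ is not, and $a_j<a_i$. Give $j$ the position and time of $i$, and put $i$ just after position $k$ at time $\theta$. The objective is unchanged. We may therefore select, within each gain, the earliest-starting windows that contain $\theta$.

Guessing their numbers leaves $m^{O(1)}$ selected sets. No unselected candidate must precede a selected one, so every admissible ranking of such a set extends to the full list.

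For (i), moving a lowest-gain candidate earlier or a highest-gain candidate later cannot increase DCG, and leaves all other times unchanged. If (ii) fails, exchange $i$ and $j$, keeping the times attached to positions. Both windows are respected and the gain sequence is unchanged. The number of inversions among the $e$-values of that gain decreases, so the process terminates. □

By (i), the lowest-gain candidates in any interval of positions form a rectangle. The same holds for the highest gain.

### A.2 THE DYNAMIC PROGRAM

Fix $t\ge G$. A *state* consists of:

- a position set $U$ that is a union of at most $t$ intervals;
- a time $\theta_x\in\{1,\dots,2m\}$ for each gap bounding $U$;
- a candidate set $I$ that is a symmetric difference of at most $t$ rectangles.

There are $m^{O(t)}$ states. A *leaf* state has $U=\{p\}$, $I=\{i\}$ and $\theta_{p-1}\le\theta_p$, and the window of $i$ must meet $[\theta_{p-1},\theta_p]$. Its cost is $g_id_p$.

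Two states can be joined if their position sets are disjoint, their candidate sets are disjoint, their times agree at common gaps, and the union is a state. Costs add. Processing states by $|U|$ finds the cheapest derivation of a state with all positions and all candidates.

Every such derivation gives a bijection and consistent times $\theta_0\le\dots\le\theta_m$, hence a schedule.

Conversely, call a hierarchy on the positions of an optimal schedule *$t$-simple* if each member and its candidates satisfy the bounds on $U$ and $I$. Taking $\theta_0=1$ and $\theta_x=\tau_x$ turns it into a derivation. The program is therefore exact whenever a $t$-simple hierarchy exists.

### A.3 RECTANGLE HIERARCHIES

*Proof of Lemma 3.* Add $(0,m]$, which is sealed, to the family. Partition each nonsingleton member into its maximal proper submembers and the remaining single positions. Call a gain-$\gamma$ candidate at one of these remaining positions *free*.

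It suffices to split any run $R$ of at least two consecutive parts whose gain-$\gamma$ candidates form a rectangle. All candidates below have gain $\gamma$.

If $R$ has no free candidate, split at any gap $x$ between parts. Candidates on the left have $a_i\le\tau_x$. Those on the right have $a_i>\tau_x$, by sealing. Both sides are rectangles.

Otherwise let $f$, at position $p$, be the free candidate of $R$ with the largest $e_f$. Every candidate of $R$ after $p$ has $a_i>\tau_p$, by sealing or by Proposition 2(ii). Every candidate up to $p$ has $a_i\le\tau_p$. So splitting after $p$ gives rectangles.

Every candidate of $R$ before $p$ has $e_i<e_f$: either it is free, or sealing gives $e_i<\tau_p\le e_f$. So splitting $p$ from the left side also gives rectangles. Omit empty sides and recurse. □

With one middle gain, apply the lemma to the empty family. The resulting hierarchy is 3-simple. Fewer grades are a special case. This proves Theorem 1(a).

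### A.4 EXISTENCE OF EXACT POTENTIALS

*Proof of Lemma 4.* Write $\gamma=\gamma_j$, and let $p_1<\dots<p_n$ be the positions with other gains. Freeze the order and times of these candidates. They delimit *slots* $0,\dots,n$, each with a closed time range. A gain-$\gamma$ candidate is *allowed* in the slots whose ranges meet its window. These slots are consecutive, and every assignment to allowed slots gives a schedule.

Let $c_s$ count the gain-$\gamma$ candidates in slots $0,\dots,s-1$. Let $N(s,s')$ count those whose allowed slots all lie in $s,\dots,s'-1$. By Hall's theorem, an integer vector $c$ arises from an assignment exactly when

$$c_0=0,\qquad c_{n+1}=m-n,\qquad c_{s'}-c_s\ge N(s,s')\quad(s<s'). \tag{3}$$

Its DCG is

$$\gamma\sum_p d_p+\sum_{s=1}^n(g_{p_s}-\gamma)\,d_{s+c_s}. \tag{4}$$

Let $c$ be the current vector, so $p_s=s+c_s$. A *move* sends one candidate to an allowed slot, changing $c$ by some vector $v$. The change in that candidate's potential (2) is

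$$\Lambda(v,\omega)=-\sum_s v_s(g_{p_s}-\gamma)\,\omega_{p_s}.$$

We need one $\omega$ in the box $\prod_p[\Delta_p,\Delta_{p-1}]$ with $\Lambda(v,\omega)\ge0$ for all moves. If there is none, the minimax theorem gives a convex combination $\bar v$ of moves with $\Lambda(\bar v,\omega)<0$ throughout the box.

The vector $c+\bar v$ satisfies (3), and $|\bar v_s|\le1$. Draw one $\xi$ uniformly from $[0,1)$ and put $c'_s=\lfloor c_s+\bar v_s+\xi\rfloor$. Common rounding preserves integer difference constraints, so $c'$ satisfies (3). Coordinate $s$ changes by $\operatorname{sign}(\bar v_s)$ with probability $|\bar v_s|$, and otherwise stays fixed.

By (4), the expected change in DCG equals $\Lambda(\bar v,\omega^*)$, where $\omega^*_{p_s}$ is $\Delta_{p_s}$ if $\bar v_s\ge0$ and $\Delta_{p_s-1}$ otherwise. This is negative, contradicting optimality.

Finally, (2) is constant on the gaps within a slot, and a window meeting $[\tau_x,\tau_{x+1}]$ is allowed in the slot containing gap $x$. □

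### A.5 SPIRALS AND PLANAR SEPARATORS

**The two families are laminar and sealed.** If $x<x'<\operatorname{next}(x)$, then $\Phi_1(x')>\Phi_1(x)$, so $\operatorname{next}(x')\le\operatorname{next}(x)$. This proves laminarity.

Let $y=\operatorname{next}(x)\ge x+2$, and let candidate $i$ of gain $\gamma_1$ occupy $p\in(x,y]$. One of the gaps $p-1,p$ lies strictly between $x$ and $y$, and they have equal potential. Thus $\Phi_1(p)>\Phi_1(x)$, and Lemma 4 gives $a_i>\tau_x$. If $y<m$, then also $\Phi_1(p)>\Phi_1(y)$, giving $e_i<\tau_{y+1}$. If $y=m$, that inequality is automatic.

Hence $(x,y]$ is sealed for $\gamma_1$. The mirrored argument treats the nonsingleton intervals $(\operatorname{prev}(y),y]$ for $\gamma_2$.

*Proof of Lemma 5.* Put $\kappa=\gamma_2-\gamma_1$ and $\psi=\Phi_1-\Phi_2$. Choose $p_0$ so that $\Delta_{p-1}\le(1+\kappa/(2\Gamma))\Delta_p$ for $p>p_0$. For these $p$,

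$$\psi(p)-\psi(p-1)=\kappa\omega^1_p+(g_p-\gamma_2)(\omega^1_p-\omega^2_p)\ge\tfrac{\kappa}{2}\Delta_p\ge\tfrac{\kappa}{4\Gamma}\,|\Phi_2(p)-\Phi_2(p-1)|. \tag{5}$$

Let $y=\operatorname{next}(x)$, $x'=\operatorname{prev}(y)$ and $y'=\operatorname{next}(x')$. Suppose that $x,x'>p_0$ and $y<m$, and write $\ell=\psi(y)-\psi(x)$.

For $z\in[x,y)$ we have $\Phi_1(z)\ge\Phi_1(y)$, and therefore

$$\Phi_2(z)-\Phi_2(y)\ge\psi(y)-\psi(z)>0.$$

It follows that $x'<x$ and $\Phi_2(x)-\Phi_2(x')\ge\ell$. By (5), $\psi(x)-\psi(x')\ge\kappa\ell/(4\Gamma)$.

For $z\in(x',y]$ we have $\Phi_2(z)\ge\Phi_2(x')$, so $\Phi_1(z)>\Phi_1(x')$. Thus $y'>y$, and

$$\psi(y')-\psi(x')\ge\bigl(1+\tfrac{\kappa}{4\Gamma}\bigr)\ell.$$

These lengths lie between $\kappa\Delta_m/2$ and $2\Gamma m\Delta_1$. By regularity the ratio is polynomial in $m$, so there are $O(\log m)$ rounds. □

**A common hierarchy.** Extend the two families by Lemma 3 to binary trees $T_1,T_2$ whose shared leaves are the positions. Let $\mathcal G$ consist of both trees and the path through consecutive leaves. Its maximum degree is at most four.

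Define a second graph $\mathcal G^+$ from the two trees by adding a vertex for each gap and joining every node $(x,y]$ to gaps $x$ and $y$. Contracting each gap into an adjacent leaf shows that $\mathcal G$ is a minor of $\mathcal G^+$.

The graph $\mathcal G^+$ is planar. Place gaps and leaves alternately on a line. Draw each internal node $(x,y]$ on an arc from $x$ to $y$, above the line for $T_1$ and below it for $T_2$. A node and its children bound a triangular region, which holds the two child edges.

Each application of next or prev is a path of length two in $\mathcal G^+$. Gap $m$ and the gaps up to $p_0$ are within constant distance of gap $0$. By Lemma 5, $\mathcal G^+$ has radius $O(\log m)$.

We use two classical facts.

- A planar graph of radius $\rho$ has treewidth at most $3\rho+1$ (Robertson & Seymour, 1984).
- A graph of maximum degree $D$ and treewidth $w\ge1$ has a hierarchy on its vertices in which $O(Dw)$ edges leave each member (Bienstock, 1990).

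Thus $\mathcal G$ has a hierarchy with $O(\log m)$ edges leaving each member $W$. Let $U$ be the set of leaves in $W$.

Only $O(\log m)$ path edges are cut, so $U$ is a union of $O(\log m)$ intervals. Its lowest- and highest-gain candidates are therefore a disjoint union of $O(\log m)$ rectangles.

In $T_j$, a leaf is on the same side as the root exactly when its root path has an even number of cut edges. Hence $U$ is the symmetric difference of the intervals below the cut edges, together with $(0,m]$ if the root is in $W$. Its gain-$\gamma_j$ candidates are the symmetric difference of the corresponding $O(\log m)$ rectangles.

Restricting to the leaves gives an $O(\log m)$-simple hierarchy. Appendix A.2 and Proposition 2 now prove Theorem 1(b) for regular discounts. □

### A.6 FOUR GRADES WITH A LINEAR DISCOUNT

Adjacent exchanges show that linear DCG is a constant plus

$$\sum_{i\text{ precedes }j}\max(g_i-g_j,0). \tag{6}$$

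Fix the times of the extreme gains as in Proposition 2(i), and order equal times by increasing gain. A candidate of middle gain $\gamma_h$ at time $x$ then contributes

$$\phi_h(x)=(\gamma_h-\gamma_0)\,\#\{u:g_u=\gamma_0,\ a_u>x\}+(\gamma_3-\gamma_h)\,\#\{u:g_u=\gamma_3,\ e_u<x\}$$

against the extreme gains. The difference $\phi_2-\phi_1$ is nonincreasing.

Let $i$ range over gain $\gamma_1$ and $j$ over gain $\gamma_2$, and keep $\kappa=\gamma_2-\gamma_1$. We must minimize $\sum_i\phi_1(x_i)+\sum_j\phi_2(x_j)+\kappa\sum_{i,j}[x_j<x_i]$. Replace each indicator by its lower bound

$$1-[x_j\ge a_i]\,[x_i\le e_j]. \tag{7}$$

Use binary variables $[x_i\le t]$ and $[x_j\ge t]$. Their consistency conditions are implications, and the unary costs are linear in them. Each negative product becomes a new variable of negative cost that implies both factors. This is a minimum-closure problem, solvable by minimum cut (Picard, 1976). A small linear perturbation selects a minimizer with the least $\sum_ix_i-\sum_jx_j$.

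Suppose (7) is strict for some pair at this minimizer, so that $a_i\le x_j<x_i\le e_j$. Moving $i$ to $x_j$ is feasible, does not increase any term (7), and improves the tie-break. Hence $\phi_1(x_j)>\phi_1(x_i)$. Moving $j$ to $x_i$ similarly gives $\phi_2(x_i)>\phi_2(x_j)$. Together these contradict the monotonicity of $\phi_2-\phi_1$. The lower bound is therefore attained, which completes Theorem 1(b). □

## B HARDNESS: COMPLETE CONSTRUCTION

We use gains $\gamma_0,\dots,\gamma_4$ and, until Appendix B.4, the objective (6).

### B.1 CHORD DIAGRAMS ENCODE ISING ENERGIES

For a point $(X,Y)$, define *levels* of types 1, 2 and 3 by

$$\ell_1=X,\qquad \ell_2=X-Y,\qquad \ell_3=-Y.$$

Associate with gain $g$ the vector

$$v(g)=\bigl((g-\gamma_1)(\gamma_3-\gamma_2),\ (\gamma_3-g)(\gamma_2-\gamma_1)\bigr).$$

Then $\ell_j(v(g))$ is a fixed positive multiple of $g-\gamma_j$. The cone spanned by $v(\gamma_4)$ and $v(\gamma_0)$ has $v(\gamma_3)$ and $v(\gamma_1)$ in its interior, and these point along the positive axes. Fix an integer $N\ge2$ such that $(N,-1)$ and $(-1,N)$ are also interior.

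A *diagram* is a sequence of integer points, called *sites*, paired into chords of types 1, 2 and 3. It must satisfy two conditions.

- **(D1)** Each step between consecutive sites is a nonzero nonnegative combination of $(N,-1)$ and $(-1,N)$.
- **(D2)** The ends of a type-$j$ chord have equal $\ell_j$, and every site between them has larger $\ell_j$.

A type-$j$ chord $e$ has gain $\gamma(e)=\gamma_j$. Two chords *cross* if their ends alternate.

**Lemma 9.** *Take a diagram, positive integer chord weights $w_e$ and integer fields $h_e$, all in unary. In polynomial time one can construct an instance of (6) and constants $C_0$ and $C_1>0$ such that the optimum is $C_0+C_1\min_\sigma E(\sigma)$, where $\sigma_e\in\{\pm1\}$ and*

$$E(\sigma)=\sum_{\{e,f\}\text{ cross}}w_ew_f\,|\gamma(e)-\gamma(f)|\,\sigma_e\sigma_f+\sum_ew_eh_e\sigma_e. \tag{8}$$

*Proof.* **Fixed candidates.** Scale the diagram by a large multiple $S$ of $|\det(v(\gamma_4),v(\gamma_0))|$. By (D1), each step becomes $n_4v(\gamma_4)+n_0v(\gamma_0)$ with integers $n_4,n_0=\Omega(S)$. Realize it by $n_4$ candidates of gain $\gamma_4$ followed by $n_0$ of gain $\gamma_0$. Give all these candidates fixed scores $-1,-2,\dots$. Sites now correspond to gaps in this fixed list.

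Against the fixed list, a gain-$\gamma_j$ candidate in gap $x$ costs a constant plus its *potential* $\sum_{p\le x}(g_p-\gamma_j)$. This rises by at least one per candidate along each $\gamma_4$-run and falls by at least one along each $\gamma_0$-run. By (D2), the ends of a chord have equal potential. At distance $\delta$ from the nearer end, the potential is higher by at least $\min(\delta,\Omega(S))$.

**Movable groups.** Put $\Pi=4\prod_{j=1}^3(\gamma_4-\gamma_j)(\gamma_j-\gamma_0)$. For each chord $e$, add $\Pi w_e$ candidates of gain $\gamma(e)$ whose score interval spans the chord. Let $\sigma_e=+1$ mean that the group is at its first end, and $\sigma_e=-1$ that it is at its last end.

Disjoint chords contribute constants to (6), and nested chords contribute terms linear in the outer spin.

Suppose $e$ starts first and crosses $f$. Across their overlap, (D2) says that the potential of $e$ falls and that of $f$ rises. Hence $\gamma(e)>\gamma(f)$. Each pair of their candidates costs

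$$(\gamma(e)-\gamma(f))\Bigl(1-\tfrac14(1-\sigma_e)(1+\sigma_f)\Bigr).$$

The quadratic part is therefore $\Pi^2/4$ times that of (8). Every linear coefficient of $\sigma_e$ is an integer multiple of $\Pi^2w_e/4$.

Shortening a window by $u$ fixed candidates at its first end adds $\Pi w_eu(\gamma_4-\gamma(e))/2$ to this coefficient. Shortening it at the last end subtracts $\Pi w_eu(\gamma(e)-\gamma_0)/2$. By the choice of $\Pi$, we can make the coefficient exactly $\Pi^2w_eh_e/4$. The largest shortening $T$ is polynomial and independent of $S$.

**Only endpoints are used.** Let $W$ be the number of movable candidates. Moving one of them changes its cost against the others by at most $W\Gamma$. For a sufficiently large polynomial $S$, every movable candidate in an optimum is thus within $(T+W)\Gamma$ fixed candidates of one of its own two sites.

These neighborhoods are disjoint and lie within the runs adjacent to the sites. Moving a candidate to the nearby end of its window lowers its potential and preserves its order relative to all other groups. Finally, members of one group do not interact in (6), so they can all use the same best end. □

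### B.2 A NEUTRAL UNIT

A *unit* has the following fifteen sites.

| Site | Point | Role | Site | Point | Role |
|---|---|---|---|---|---|
| 1 | $(-N,1)$ | starts $c$ | 9 | $(7,7)$ | starts $b'$ |
| 2 | $(0,0)$ | starts long chord | 10 | $(10,8)$ | ends long chord |
| 3 | $(1,0)$ | starts $b$ | 11 | $(10,9)$ | starts $a'$ |
| 4 | $(5,1)$ | ends $c$ | 12 | $(11,11)$ | ends $b'$ |
| 5 | $(5,2)$ | starts long chord | 13 | $(11,12)$ | ends long chord |
| 6 | $(6,3)$ | ends long chord | 14 | $(10,12+N)$ | ends $a'$ |
| 7 | $(6,4)$ | starts $a$ | 15 | $(6,12+5N)$ | ends $a$ |
| 8 | $(7,6)$ | ends $b$ | | | |

The *local* chords $a,a'$ have type 1, $b,b'$ have type 2, and $c$ has type 3. We name long chords by their site. Chords 2 and 5 have type 1, and chords 6, 10 and 13 have type 3.

The table verifies (D1), and (D2) for local chords. Sites 2 and 5 each have smaller $X$ than all later sites. Sites 6, 10 and 13 each have larger $Y$ than all earlier sites.

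The *output port* is the open $X$-interval between sites 2 and 5. The *positive input port* is the open $Y$-interval between sites 6 and 10. The *negative input port* is that between sites 10 and 13.

We may lengthen step $2\to3$ horizontally, and steps $8\to9$ and $12\to13$ vertically, without affecting any property above. Each port can therefore be widened independently.

Give chord 10 weight 2 and the other long chords weight 1. Give $a,b,c$ weight $M$ and $a',b'$ weight $M^2$, where $M>\Gamma$. The crossings involving local chords are

$$c\text{–}2,\quad c\text{–}b,\quad b\text{–}5,\quad b\text{–}6,\quad b\text{–}a,\quad a\text{–}10,\quad a\text{–}13,\qquad 10\text{–}b',\quad b'\text{–}a',\quad a'\text{–}13.$$

Each favors opposite spins. Violating one of the last three costs at least $2M^2$. If these three hold, then $\sigma_{13}=-\sigma_{10}$, so exactly one of $a$–10 and $a$–13 is violated. The latter is cheaper, at $2M(\gamma_3-\gamma_1)$ against twice that amount. The other nine crossings form a tree.

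The local energy thus has exactly two minimizers, and all other states cost at least $2M$ more. Writing $s=\sigma_{10}$, the minimizers have weighted long spins

$$(\sigma_2,\sigma_5)=(s,-s),\qquad(\sigma_6,2\sigma_{10},\sigma_{13})=(-s,2s,-s). \tag{9}$$

Both lists sum to zero.

### B.3 ASSEMBLING A GRID

**The source problem.** Minimizing $\sum J_{uv}s_us_v+\sum h_vs_v$ over signs on a square grid is NP-hard with unary integer coefficients. Indeed, planar independent set is NP-hard (Garey et al., 1976) and amounts to minimizing $-\sum x_v+2\sum_{uv}x_ux_v$ over bits. A visibility representation (Tamassia & Tollis, 1986) gives, in polynomial time, a minor model of the graph in a polynomial-size grid. Large negative couplings force each branch set to have one sign.

Direct grid edges toward the next antidiagonal and subdivide each edge $u\to v$ with a new spin $z$. Since

$$\min_{z=\pm1}\bigl(-|J|(\epsilon s_uz+zs_v)\bigr)=-|J|(1+\epsilon s_us_v),$$

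choosing $\epsilon=-\operatorname{sign}J$ reproduces the coupling $J$.

We obtain layers $V_1,V_2,\dots$ with noncrossing *links* between consecutive layers. A link $u\to v$ has weight $w>0$ and energy $-w\epsilon_vs_us_v$, where the sign $\epsilon_v$ depends only on its target.

List the vertices in the order

$$\dots,\ V_5^{\mathrm{rev}},\ V_3^{\mathrm{rev}},\ V_1^{\mathrm{rev}},\ V_2,\ V_4,\ \dots$$

No link has both its source and its target strictly before those of another. For links leaving the same layer, this holds because exactly one of the two layers is reversed. For links leaving different layers, it follows from the displayed order. We can therefore number the links $1,\dots,L$ with nondecreasing sources and nonincreasing targets.

**Placing the units.** Let $\lambda$ be a sufficiently large constant multiple of the number of vertices, and put $\Theta=(L+1)\lambda$. Assign link $t$ the coordinates $X_t=t\lambda$ and $Y_t=\Theta-t\lambda$.

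Place one unit per vertex inside $(0,\Theta)^2$, in the listed order, with each unit exceeding the previous one in both coordinates. Widen ports so that $X_t$ lies in the output port of the source and $Y_t$ lies in the target's input port of sign $\epsilon_v$. The ordering of the links and the spacing $\lambda$ make this possible.

Before the units, list *entry sites* of the form $(-N\Theta-NY,\ Y)$ by decreasing $Y$. After the units, list *exit sites* of the form $(X,\ (2N+1)\Theta-NX)$ by decreasing $X$. The sites used are as follows.

- Each long type-3 chord starts at the entry site with its own $Y$.
- Each long type-1 chord ends at the exit site with its own $X$.
- Link $t$ becomes a type-2 chord, with the link's weight, from entry site $Y_t$ to exit site $X_t$.

Condition (D1) says that a nonzero step $(p,q)$ has $p+Nq\ge0$ and $Np+q\ge0$. This holds within each of the three portions and at both transitions. Condition (D2) for long chords of types 1 and 3 follows from the coordinate orderings.

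Both ends of link $t$ have level $\ell_2=-N\Theta-(N+1)Y_t$, because $X_t+Y_t=\Theta$. Later entry sites and earlier exit sites have larger $\ell_2$. Unit sites have $\ell_2>-\Theta$. We have therefore built a diagram with polynomial coordinates.

**Its energy.** Put $\kappa=\min(\gamma_2-\gamma_1,\gamma_3-\gamma_2)$. Give chord 2 of unit $v$ the field $\kappa h_v$, with $h_v=0$ at subdivision vertices, and give all other chords field zero. Take $M$ larger than the total absolute value of all coefficients in (8) that involve no local chord. In an optimum, every unit $v$ then satisfies (9) for some sign $s_v$.

A long type-1 chord of unit $u$ crosses a long type-3 chord of unit $v$ exactly when $u\le v$. These terms sum to zero by (9).

Link $t=(u\to v)$ crosses no local chord and no other link. It crosses the long type-1 chords with $X<X_t$, whose weighted spins sum to $s_u$. It also crosses the long type-3 chords with $Y>Y_t$, whose weighted spins sum to $\epsilon_vs_v$. Minimizing over its own spin leaves

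$$-w\,\bigl|(\gamma_2-\gamma_1)s_u+(\gamma_3-\gamma_2)\epsilon_vs_v\bigr|=\text{constant}-\kappa w\epsilon_vs_us_v.$$

Thus $\min E$ is a known constant plus $\kappa$ times the grid optimum. Lemma 9 proves Theorem 1(c) for the linear discount. Together with Appendix A.6, this also proves Corollary 6. □

### B.4 THE NDCG DISCOUNT

Take a hard linear-discount instance with $n$ candidates. Prepend $P=12\gamma_4n^3$ candidates of gain $\gamma_0$ with higher fixed scores, so $m=P+n$.

For $d(x)=1/\log_2(1+x)$, the second derivative is positive and decreasing, and $d''(P)\le3|d'(P)|/P$. By Taylor's theorem, every ranking of the original candidates has

$$\mathrm{DCG}=C-|d'(P)|\Bigl(\sum_{p=1}^np\,g_p+\eta\Bigr),\qquad|\eta|\le\frac{3\gamma_4n^3}{2P}=\frac18.$$

Here $C$ is independent of the ranking and computable to any polynomial precision. Approximating $Q_m$ within $|d'(P)|/4$ thus determines the integer $\max\sum_pp\,g_p$, and hence the linear optimum.

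The ideal DCG is at most $\gamma_4m$, while $|d'(P)|=\Omega(1/(m\log^2m))$. For large $m$, additive NDCG error $m^{-4}$ is therefore sufficient. This completes Theorem 1(c). □

## C SHARED NORMALIZATION: COMPLETE PROOFS

### C.1 RAW INTERVALS

*Proof of Proposition 7.* A constant raw vector, if feasible, gives one instance with degenerate intervals. Otherwise enumerate the two candidates attaining the extrema, and call their values $\mu<\nu$.

Each other raw value ranges independently over $[L_i,U_i]\cap[\mu,\nu]$, where $[L_i,U_i]$ is its supplied interval. By continuity, its attainable scores form a closed interval. The score extrema occur at profile breakpoints or at the ends of its normalized range.

Every possible score endpoint thus belongs to a polynomial list of functions $f(\mu,\nu)/(\nu-\mu)$ with $f$ affine. All comparisons between these functions are linear inequalities in $(\mu,\nu)$. So are the feasibility conditions and the comparisons of normalized raw endpoints with breakpoints.

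On each face of the resulting line arrangement, including edges and vertices, the set of admissible rankings is constant. Solve (1) at one rational point of each feasible face and take the minimum.

For hardness, use the score intervals of Appendix B as raw intervals, and add one fixed candidate of gain $\gamma_0$ above all others and one below. Normalization becomes a fixed increasing affine map. In the NDCG reduction, the upper candidate serves as one of the $P$ prepended candidates. □

### C.2 SIGNED DIFFERENCE ZONES

We use Lemma 16 of Anonymous (2027). Let $B$ be signed and closed. Let $I_i\subseteq[0,1]$ be nonempty rational intervals with endpoints $l_i,u_i$, two of which are $\{0\}$ and $\{1\}$. Some feasible raw vector has $z_i\in I_i$ for all $i$ exactly when some $\delta>0$ satisfies

$$\delta(l_i-u_j)\le B_{ij}\qquad\text{for all }i,j, \tag{10}$$

with strict inequality when a participating endpoint is excluded.

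*Proof of Theorem 8.* Enumerate the two extrema candidates and assign them $\{0\}$ and $\{1\}$. Every other candidate chooses one of its ordered profile cells.

Over all cell pairs, the comparisons (10) change at polynomially many values of $\delta$. It suffices to try the positive values among them and one point in each complementary interval of $(0,\infty)$.

Fix $\delta$. If cell $c$ of $i$ and cell $c'$ of $j$ violate inequality $(i,j)$, then so does every pair obtained by raising $c$ or lowering $c'$. The feasible cell choices are therefore described exactly by implications

$$[\text{cell of }i\ge c]\ \Longrightarrow\ [\text{cell of }j>c'].$$

Any sum of costs attached to individual cells is linear in these threshold variables. It can be minimized by minimum cut (Picard, 1976), with a large cost for forbidden cells.

Candidates are ordered by their *keys*, consisting of score and priority. Enumerate every key $K$ that a relevant candidate can have. Forbid the cells in which a relevant candidate beats $K$, and maximize the number of irrelevant candidates that beat $K$.

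Every feasible solution places that many candidates ahead of all relevant ones. Conversely, each raw vector is captured by taking $K$ to be its best relevant key. The largest count plus one is therefore the worst rank of the first relevant candidate, and its inverse is the worst reciprocal rank.

For NDCG@1, declare the candidates of grade at least $y$ relevant, for each occurring grade $y$. The winner always has grade at least $y$ exactly when the largest count is zero. □
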